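\documentclass[letterpaper,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{cite,url}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xd}{\mathcal{X}_d}
\newcommand{\Xt}{\mathcal{X}_{\mathrm{true}}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Bv}{B_{\mathrm{vol}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\widthop}{\operatorname{width}}
\newcommand{\vol}{\operatorname{vol}}

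\title{Sharp Set-Membership Multilateration:\\
Exact Directional Bounds and Tightness of the Localization Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study localization in $\R^n$ from interval measurements of the squared distances to affinely spanning anchors.
Calafiore enclosed the nonconvex feasible set $\Xt$ in a convex set $\X=\Xd\cap\Hset$, and bounded the size of $\X$ through the scatter matrix of the anchors.
We first sharpen these \emph{offline} bounds.
For fixed interval widths, we determine the exact worst-case directional width and diameter, which are the same for $\Xt$, $\X$, and the polyhedron $\Xd$.
We also lower the determinant bound on $\vol(\X)$ by the optimal factor $(n+1)^{(n-1)/2}$ for equal interval widths, and by this factor divided by $1.4$ for arbitrary widths.
We then turn to the open \emph{online} question of how much larger $\X$ is than $\Xt$.
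When the intervals are centered at the squared ranges of some point, the ratio of directional widths is at most $1+\kappa/2$ and the ratio of volumes is at most $1+n\bar\kappa/2$, where the indices $\kappa$ and $\bar\kappa$ are computed by linear programming.
If, in addition, the interval widths are equal and the point lies in the convex hull of the anchors, the best constants are $3/2$ and $1+n/2$.
They hold at every noise level and for arbitrarily ill-conditioned anchors.
Off-center intervals are covered, with an explicit extra factor, whenever some point satisfies all measurements strictly.
\end{abstract}

\section{Introduction}
A range measurement with bounded error confines a target to a spherical shell around an anchor.
The intersection $\Xt$ of several shells is the best guaranteed estimate of the target's position, but it is nonconvex and may be disconnected, so practical methods work with convex substitutes.
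Shi et al.\ \cite{Shi2017} relax the worst-case estimation problem to a semidefinite program, and Gholami et al.\ \cite{Gholami2015} bound the position error over a convex feasible set.
Calafiore \cite{CalafioreSIAM} intersects the outer balls with the polyhedron $\Xd$ given by differences of the range equations, and obtains a convex localization set $\X$ with
\begin{equation}
\Xt\subseteq\X\subseteq\Xd .
\label{eq:chain}
\end{equation}
Kumar et al.\ \cite{Kumar2026} use cutting planes of the same form in cooperative localization.

The work closest to ours is \cite{CalafioreGeo}.
Its main result bounds the directional widths of $\X$ in terms of the scatter matrix $S(A)$ of the anchors, and leads to a diameter bound through $\lambda_{\min}(S(A))$ and a volume bound through $\det S(A)$.
The same eigenvalue governs the earlier perturbation bound for trilateration of Arias-Castro, Javanmard, and Pelletier \cite{AriasCastro2020}.
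These are upper bounds only.
They do not determine the worst case for a given set of anchors, and they do not tell how much of $\X$ is an artifact of the relaxation.
The second question is raised in \cite{CalafioreSIAM}, where $\vol(\X)/\vol(\Xt)$ is estimated numerically, and it is recalled as an open direction in \cite{CalafioreGeo}.
The convex hull of the anchors is known to matter for convex relaxations of localization, see, e.g., \cite{Tseng2007}, but we know of no earlier bound on this ratio.

We address both questions, for affinely spanning anchors in any dimension.
The contributions are:
1) the exact worst-case directional width and diameter, for fixed interval widths, of all three sets in \eqref{eq:chain} (Proposition~\ref{prop:exact});
2) the optimal constant in the determinant bound on $\vol(\X)$ for equal interval widths, and a constant within a factor $1.4$ of optimal for arbitrary widths (Proposition~\ref{prop:det});
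and 3) width and volume bounds for $\X$ \emph{relative to} $\Xt$, valid whenever some point satisfies the measurements strictly (Propositions~\ref{prop:width} and~\ref{prop:volume}).
The third contribution is the main one.
For centered intervals, its width constant is optimal for every configuration, and its volume constant is optimal for every $n$ and every value $\bar\kappa\ge1$ of the index involved (Proposition~\ref{prop:sharp}).

\section{Localization problem and known bounds}
Let $A=[a_1\ \cdots\ a_m]\in\R^{n\times m}$ collect the anchors, let $\norm{\cdot}$ be the Euclidean norm, and set $\omega_i\doteq\norm{a_i}^2$.
The data consist of a box $H=[\xi^-,\xi^+]\subset\R^m$ of possible squared ranges, with interval widths $w\doteq\xi^+-\xi^-$.
Lower endpoints may be negative.
The sets introduced in \cite{CalafioreSIAM} are
\begin{align}
\Xt&=\{x:\ \xi_i^-\le\norm{x-a_i}^2\le\xi_i^+,\ i=1,\dots,m\},\nonumber\\
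\Hset&=\{x:\ \norm{x-a_i}^2\le\xi_i^+,\ i=1,\dots,m\},\nonumber\\
\Xd&=\{x:\ \exists\,t\in\R,\ \ \xi^-\le\omega-2A\tran x+t\one\le\xi^+\},
\label{eq:Xd}
\end{align}
and $\X=\Xd\cap\Hset$.
Thus $\Xt$ is obtained by requiring $t=\norm{x}^2$ in \eqref{eq:Xd}, and $\X$ by requiring $t\ge\norm{x}^2$.
This is the usual lifting of spheres to a paraboloid, see, e.g., \cite{Aurenhammer1987}.
We call $H$ \emph{consistent} if $\Xt\ne\varnothing$.

Let $Q_m\doteq I_m-\frac1m\one\one\tran$ and $S(A)\doteq AQ_mA\tran$.
Throughout the paper we assume $w>0$ and $S(A)\succ0$.
The latter means that $P\doteq\operatorname{conv}\{a_1,\dots,a_m\}$ has nonempty interior.
For a nonempty compact set $\Omega$ we write $h_\Omega(v)\doteq\max_{x\in\Omega}v\tran x$ and $\widthop_v(\Omega)\doteq h_\Omega(v)+h_\Omega(-v)$, and we denote by $\rad(\Omega)$ the radius of its smallest enclosing ball.
Standard facts on convex bodies, including the Brunn--Minkowski inequality, can be found in \cite{Schneider2014}.

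Proposition~1 and Corollary~2 of \cite{CalafioreGeo} give, for every unit vector $v$,
\begin{align}
\widthop_v(\X)\le\widthop_v(\Xd)&\le B_d(v)\doteq\tfrac12\,w\tran\abs{Q_mA\tran S(A)^{-1}v},
\label{eq:oldwidth}\\
\vol(\X)&\le\Bv\doteq\frac{(\norm{w}/2)^n}{\sqrt{\det S(A)}},
\label{eq:oldvol}
\end{align}
where \eqref{eq:oldvol} is obtained from an enclosing box.
The hybrid bound of \cite[Proposition~3]{CalafioreGeo} is the minimum of $B_d(v)$ and $\widthop_v(\Hset)$.

\section{Exact worst-case certificates}
In this section $A$ and $w$ are fixed, and maxima over $H$ run over all consistent boxes with widths $w$.
Define the origin-symmetric polytopes
\[
\Lset\doteq\{(z,s)\in\R^{n+1}:\ \abs{a_i\tran z-s}\le w_i/2\ \ \forall i\},
\qquad
\K\doteq\{z:\ \exists\,s,\ (z,s)\in\Lset\}.
\]
By linear programming duality, the support function of $\K$ is the norm
\begin{equation}
W(v)\doteq h_\K(v)=\tfrac12\min\{w\tran\abs{c}:\ Ac=v,\ \one\tran c=0\}.
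\label{eq:W}
\end{equation}
Neither $\K$ nor $W$ changes when the anchors are translated.
Programs of the form \eqref{eq:W} are classical for \emph{linear} measurements, in experiment design \cite{Elfving1952} and in optimal recovery \cite{Micchelli1977}.
The next lemma allows us to pass from the linear model $\Xd$ to the nonlinear one.

\begin{lemma}
\label{lem:transfer}
Let $x_0,\dots,x_k\in\Xd$ be affinely independent.
Then there are a vector $b$ and a box with the same widths $w$ whose true feasible set contains $x_0+b,\dots,x_k+b$.
\end{lemma}

\begin{proof}
Let $t_j$ be a value of $t$ in \eqref{eq:Xd} for $x_j$.
By affine independence, there are $b\in\R^n$ and $b_0\in\R$ such that $2b\tran x_j+b_0=t_j-\norm{x_j}^2$ for all $j$.
Hence
\[
\norm{x_j+b-a_i}^2=(\omega_i-2a_i\tran x_j+t_j)+(\norm{b}^2-b_0-2a_i\tran b).
\]
The first term lies in $[\xi_i^-,\xi_i^+]$, and the second does not depend on $j$.
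It suffices to shift the $i$th interval by the second term.
\end{proof}

\begin{proposition}
\label{prop:exact}
Let $\Omega$ be any one of $\Xt$, $\X$, $\Xd$. For every unit vector $v$,
\begin{equation}
\max_H\,\widthop_v(\Omega)=W(v)\le B_d(v),
\qquad
\max_H\,\diam(\Omega)=\max_{\norm{u}=1}W(u).
\label{eq:exact}
\end{equation}
Moreover, $\sup_H\rad(\Omega)$ is the same for the three sets.
Hence the center of the smallest ball containing $\Xd$ has the least worst-case Euclidean error, over all targets in $\R^n$ and all admissible errors, among all estimators.
\end{proposition}

\begin{proof}
Subtracting the constraints in \eqref{eq:Xd} for two points gives $\Xd-\Xd\subseteq\K$, which proves the upper bounds.
The box $\xi^\pm=\omega\pm w/2$ has $\Xd=\K/2$.
For any nonzero $z\in\K$, Lemma~\ref{lem:transfer} applied to $\pm z/2$ therefore yields a box for which $z\in\Xt-\Xt$.
This proves both equalities.
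The vector $c=Q_mA\tran S(A)^{-1}v$ is feasible in \eqref{eq:W}, so $W(v)\le B_d(v)$.

The center of the smallest ball containing $\Xd$ is a convex combination of points of $\Xd$ on its boundary.
By Carath\'eodory's theorem these points can be taken affinely independent, and their enclosing radius is $\rad(\Xd)$.
Lemma~\ref{lem:transfer} gives a box whose true feasible set has at least this radius.
Together with \eqref{eq:chain}, this shows that the three suprema agree.
Finally, the worst-case error of any estimator is at least $\sup_H\rad(\Xt)$, and that of the stated one is at most $\sup_H\rad(\Xd)$.
\end{proof}

\begin{corollary}
\label{cor:chord}
Let $w=w_0\one$, and let $\ell_P(v)$ be the length of the longest chord of $P$ parallel to the unit vector $v$. Then
\[
W(v)=\frac{w_0}{\ell_P(v)},
\qquad
\max_H\,\diam(\Omega)=\frac{w_0}{\min_{\norm{u}=1}\widthop_u(P)}.
\]
\end{corollary}

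\begin{proof}
Here $\K=\{z:\widthop_z(P)\le w_0\}$ is $w_0$ times the polar of $P-P$.
This gives the second formula, and shows that $W/w_0$ is the gauge of $P-P$, whose value at $v$ is $1/\ell_P(v)$.
\end{proof}

\begin{remark}[Size of the improvement]
The ratio $B_d/W$ is unbounded, even for equal widths.
On the line, take anchors at $\pm1$ and $r$ anchors at each of $\pm r^{-1/2}$.
Then $S(A)=4$ and $B_d(1)/W(1)=(1+\sqrt r)/2$, which is of order $\sqrt m$.
The hybrid bound does not close this gap.
If the target is outside $P$, its projection onto $P$ is strictly closer to every anchor.
Hence $\Hset$ contains a ball that does not depend on $w$, and the hybrid bound equals $B_d$ for small $w$.
\end{remark}

For the volume we use two published results.
Let $M\in\R^{m\times\nu}$ have orthonormal columns and nonzero rows $\sqrt{c_i}\,u_i\tran$, with $\norm{u_i}=1$, so that $\sum_ic_i=\nu$.
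Ball's form of the Brascamp--Lieb inequality \cite{Ball1991} states that $\int\prod_i\varphi_i(u_i\tran\zeta)^{c_i}\,d\zeta\le\prod_i(\int\varphi_i)^{c_i}$ for integrable $\varphi_i\ge0$.
Indicator functions and the weighted AM--GM inequality then give, for $r\in\R^m$ with $r>0$, the known bound (see \cite[Theorem~3.1]{Schuster2012})
\begin{equation}
\vol\{\zeta:\abs{M\zeta}\le r/2\}\le\prod_{i=1}^m\Big(\frac{r_i^2}{c_i}\Big)^{c_i/2}\le\Big(\frac{\norm{r}^2}{\nu}\Big)^{\nu/2}.
\label{eq:ball}
\end{equation}
Vaaler's theorem \cite{Vaaler1979} states that the same volume is at least $r_0^\nu$ when $r=r_0\one$.
As in Ball's treatment of the simplex \cite{Ball1991}, we work in dimension $\nu=n+1$.

\begin{proposition}
\label{prop:det}
The worst-case volumes satisfy $\max_H\vol(\X)=\max_H\vol(\Xd)=V\doteq2^{-n}\vol(\K)$.
Let $C_n\doteq(n+1)^{-(n-1)/2}$. If the interval widths are equal, then
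\begin{equation}
\Big(\frac{n+1}{m}\Big)^{(n+1)/2}C_n\Bv\;\le\;V\;\le\;C_n\Bv ,
\label{eq:det}
\end{equation}
so that $V=C_n\Bv$ whenever $m=n+1$.
For arbitrary widths, $V\le1.4\,C_n\Bv$.
\end{proposition}

\begin{proof}
Since $\Xd-\Xd\subseteq\K$, the Brunn--Minkowski inequality gives $\vol(\Xd)\le V$.
Now take $\xi^\pm=\omega+\tau\one\pm w/2$, with $\tau\doteq\max\{\norm{x}^2-s:(2x,s)\in\Lset\}$.
A pair $(x,t)$ is feasible in \eqref{eq:Xd} exactly when $(2x,t-\tau)\in\Lset$.
All such pairs have $t\ge\norm{x}^2$, and one of them has $t=\norm{x}^2$.
So this box is consistent and has $\X=\Xd=\K/2$, which attains $V$.

Translate the anchors so that their centroid is the origin.
Then $M\doteq[A\tran S(A)^{-1/2},\ -\one/\sqrt m]$ has orthonormal columns and nonzero rows.
Let $\Lset'\doteq\{\zeta\in\R^{\nu}:\abs{M\zeta}\le w/2\}$.
Its projection on the first $n$ coordinates is $\K'\doteq S(A)^{1/2}\K$, and
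\[
V/\Bv=\vol(\K')/\norm{w}^n .
\]
Write $\norm{\cdot}_{\K'}$ for the gauge of $\K'$.
At a uniformly distributed point of $\K'$, this gauge has density $nr^{n-1}$ on $[0,1]$.

If $w=w_0\one$, the fiber of $\Lset$ over $z\in\K$ has length $w_0-\widthop_z(P)$.
Hence the fiber of $\Lset'$ over $z\in\K'$ has length $\norm{w}(1-\norm{z}_{\K'})$, and $\vol(\Lset')=\norm{w}\vol(\K')/\nu$.
By Vaaler's theorem and \eqref{eq:ball},
\[
(\norm{w}^2/m)^{\nu/2}\le\vol(\Lset')\le(\norm{w}^2/\nu)^{\nu/2},
\]
which is \eqref{eq:det}.

For arbitrary $w$, let $t\doteq\norm{w}/\sqrt n$, let $e_\nu$ be the last coordinate vector, and set
\[
\mathcal M\doteq\{r\zeta+\tfrac12 s\,t\,e_\nu:\ \zeta\in\Lset',\ r\ge0,\ r^2+s^2\le1\}.
\]
By Cauchy--Schwarz, every $y\in\mathcal M$ has $\abs{(My)_i}\le\frac12(w_i^2+t^2/m)^{1/2}$.
Since $(\norm{w}^2+t^2)/\nu=t^2$, \eqref{eq:ball} gives $\vol(\mathcal M)\le t^{\nu}$.
The fiber of $\mathcal M$ over $z\in\K'$ has length at least $t(1-\norm{z}_{\K'}^2)^{1/2}$.
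Therefore $\vol(\mathcal M)\ge tJ_{n+1}\vol(\K')$, where
\[
J_{n+1}=\int_0^1nr^{n-1}\sqrt{1-r^2}\,dr,
\qquad
J_j\doteq\int_0^{\pi/2}\sin^j\phi\,d\phi .
\]
Wallis' identity gives $J_{n+1}^2\ge J_{n+1}J_{n+2}=\pi/(2n+4)$. Thus
\[
\Big(\frac{V}{C_n\Bv}\Big)^2\le\frac{(n+1)^{n-1}}{n^nJ_{n+1}^2}
\le\frac2\pi\Big(1+\frac1n\Big)^n\,\frac{n+2}{n+1}\le\frac6\pi<1.4^2 .
\]
The third inequality is checked directly for $n\le4$, and follows from $(1+1/n)^{n+1}\le(6/5)^6<3$ for $n\ge5$.
\end{proof}

\section{Tightness certificates for the localization set}
We now fix the data and compare $\X$ with $\Xt$.
We say that a point $x^\circ$ has \emph{residual level} $\eta\in[0,1)$ if
\begin{equation}
\Big|\,\norm{x^\circ-a_i}^2-\frac{\xi_i^-+\xi_i^+}{2}\Big|\le\eta\,\frac{w_i}{2},
\qquad i=1,\dots,m,
\label{eq:residual}
\end{equation}
and we set $\theta\doteq(1+\eta)/(1-\eta)$.
The point $x^\circ$ may be the target or any estimate of it.
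When $\eta=0$ we call the data \emph{centered} at $x^\circ$. This is the model used in the experiments of \cite{CalafioreGeo}.
Define the indices
\begin{equation}
\kappa\doteq\max_i\frac{2W(a_i-x^\circ)-w_i}{w_i},
\qquad
\bar\kappa\doteq\max_i\frac{2W(a_i-x^\circ)-w_i}{\min_jw_j}.
\label{eq:kappa}
\end{equation}
They are computed from $m$ linear programs.
They do not change when $w$ is rescaled, or when one invertible affine map is applied to the anchors and to $x^\circ$.

We first reduce to centered data.
Put the origin at $x^\circ$ and let $\delta_i\doteq w_i/2$.
Write $\X[\sigma]$ and $\Xt[\sigma]$ for the sets given by the box $\omega\pm\sigma\delta$, so that
\[
\X[\sigma]=\{x:\ \exists\,t\ge\norm{x}^2,\ \ \abs{t-2a_i\tran x}\le\sigma\delta_i\ \ \forall i\}.
\]
Dividing $(x,t)$ by $\theta\ge1$ preserves the inequality $t\ge\norm{x}^2$. Together with \eqref{eq:residual}, this gives
\begin{equation}
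\Xt[1-\eta]\subseteq\Xt\subseteq\X\subseteq\X[1+\eta]\subseteq\theta\,\X[1-\eta].
\label{eq:sandwich}
\end{equation}
A bound on the width ratio or the volume ratio for centered data thus extends to residual level $\eta$, at the price of a factor $\theta$ or $\theta^n$, respectively.

In the proofs below the data are centered at the origin, and the unit of length is chosen so that $\min_i\delta_i=1$. Let
\[
f(x)\doteq\max_i\,(2a_i\tran x-\delta_i),
\qquad
g(x)\doteq\min_i\,(2a_i\tran x+\delta_i)=-f(-x).
\]
Then $f$ is convex, $g$ is concave, $f(0)=-1$, $g(0)=1$, and
\begin{equation}
\Xd=\{f\le g\}=\K/2,
\qquad
\Xt=\{f\le\norm{x}^2\le g\},
\qquad
\mathcal R\doteq\X\setminus\Xt=\{\norm{x}^2<f\le g\}.
\label{eq:fg}
\end{equation}
Also $\Hset=\{\norm{x}^2\le g\}$.
Since $W(a_i)=\max_{x\in\Xd}2a_i\tran x$ and $\Xd=-\Xd$,
\begin{equation}
1+\kappa=\max_{x\in\Xd}\max_i\frac{\abs{2a_i\tran x}}{\delta_i},
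\qquad
\bar\kappa=\max_{x\in\Xd}f(x).
\label{eq:kappafg}
\end{equation}
The polytope $\{x:\abs{2a_i\tran x}\le\delta_i\ \forall i\}$ lies in $\Xd$, so $\kappa\ge0$.
On $\Xd$ we have $f\le g\le\kappa+2$, as is seen from an index with $\delta_i=1$.
Hence $0\le\kappa\le\bar\kappa\le\kappa+2$.

\subsection{Directional widths}

\begin{proposition}
\label{prop:width}
If $x^\circ$ has residual level $\eta<1$, then for every unit vector $v$,
\begin{equation}
\widthop_v(\X)\le\theta\Big(1+\frac\kappa2\Big)\widthop_v(\Xt).
\label{eq:width}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:sandwich} we may take $\eta=0$.
If the support functions of $\X$ and $\Xt$ agree at both $v$ and $-v$, there is nothing to prove.
So suppose that $h_\X(v)>h_{\Xt}(v)$, and let $x$ maximize $v\tran x$ over $\X$.
Then $x\in\mathcal R$, so $x$ is interior to $\Hset$.
By convexity, $x$ also maximizes $v\tran x$ over $\Xd$.

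We claim that $h_\X(-v)=h_{\Xt}(-v)$.
Otherwise the same argument gives a minimizer $x'\in\mathcal R$ over $\Xd$.
Since $\Xd$ is symmetric, the segment from $x$ to $-x'$ consists of maximizers over $\Xd$.
The function $f-\norm{\cdot}^2$ is positive at $x$, and it is negative at $-x'$ because $f(-x')=-g(x')<0$.
It therefore vanishes at some point of the segment.
That point lies in $\Xt$, which contradicts $h_\X(v)>h_{\Xt}(v)$.

Next we find two points of $\Xt$ on the line through $0$ and $x$.
Let $T\doteq f(x)>0$, $\rho\doteq\norm{x}^2/T\in(0,1)$, and $y_i\doteq2a_i\tran x$.
We have $\abs{T-y_i}\le\delta_i$ and $\abs{y_i}\le(1+\kappa)\delta_i$, and $T>0$ forces $\kappa>0$.
For $s\in\R$ and $\mu\doteq\rho s^2$,
\[
\big|\norm{sx}^2-2a_i\tran(sx)\big|=\abs{\mu(T-y_i)+(\mu-s)y_i}\le\big(\mu+(1+\kappa)\abs{s-\mu}\big)\delta_i .
\]
Choose $s_+\in(0,1)$ and $s_->0$ such that
\[
(1+\kappa)s_+=1+\kappa\rho s_+^2,
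\qquad
(1+\kappa)s_-=1-(2+\kappa)\rho s_-^2 .
\]
Both exist by the intermediate value theorem, and $s_-<1/(1+\kappa)<s_+$.
For $s=s_+$ and for $s=-s_-$, the factor multiplying $\delta_i$ above equals one.
Hence $s_+x$ and $-s_-x$ belong to $\Xt$. Moreover,
\[
(2+\kappa)s_++\kappa s_-=2+\frac{\kappa(2+\kappa)\rho}{1+\kappa}\,(s_+^2-s_-^2)\ge2 .
\]
Since $v\tran x>h_{\Xt}(v)\ge0$, it follows that
\[
h_\X(v)=v\tran x\le\Big(1+\frac\kappa2\Big)h_{\Xt}(v)+\frac\kappa2\,h_{\Xt}(-v).
\]
Adding $h_\X(-v)=h_{\Xt}(-v)$ gives \eqref{eq:width}.
\end{proof}

\subsection{Volume}
Since $\Xt$ is not convex, \eqref{eq:width} does not imply a volume bound.
Even for convex sets, a comparison of widths would only give a factor exponential in $n$.
For centered data the correct factor is linear.

\begin{proposition}
\label{prop:volume}
If $x^\circ$ has residual level $\eta<1$, then
\begin{equation}
\vol(\X)\le\theta^n\Big(1+\frac{n\bar\kappa}{2}\Big)\vol(\Xt).
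\label{eq:volume}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:sandwich} we may take $\eta=0$.
Let $\Ball_r$ be the closed ball of radius $r$ about the origin.
Fix $\eps>0$ and define, for $t\ge0$,
\[
Y_t\doteq\{x:\ f(x)\le t\le g(x)\},
\qquad
Z_t\doteq\{x\in\Xd:\ t\le f(x)\le t+2\eps\}.
\]
Each level set $\{f=t\}$ with $t\ge0$ lies in finitely many hyperplanes, so it has volume zero.
We shall prove the layer estimate
\begin{equation}
\vol(Z_T\cap\Ball_{\sqrt T})\le\big((1+\eps)^n-1\big)\vol(\Xt),
\qquad T\ge0,
\label{eq:layer}
\end{equation}
and then integrate it over $T$.

\emph{Step 1: for every $r$, both $\vol(Y_t\cap\Ball_r)$ and $\vol(Z_t\cap\Ball_r)$ are nonincreasing in $t\ge0$.}
For an origin-symmetric compact convex set $C$, let
\[
F_C(\alpha,\beta)\doteq\vol\{x\in C:\ f(x)\le\alpha,\ f(-x)\le\beta\}.
\]
The sets for $(\alpha,\beta)$ and $(\beta,\alpha)$ are reflections of each other.
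The set for a convex combination of these two pairs contains the corresponding Minkowski combination.
As in the proof of Anderson's theorem \cite{Anderson1955}, the Brunn--Minkowski inequality gives
\begin{equation}
F_C(\alpha',\beta')\ge F_C(\alpha,\beta)
\quad\text{for all $(\alpha',\beta')$ on the segment from $(\alpha,\beta)$ to $(\beta,\alpha)$.}
\label{eq:BM}
\end{equation}
Since $\vol(Y_t\cap\Ball_r)=F_{\Ball_r}(t,-t)$, the claim for $Y_t$ follows.

For $Z_t$, take $C=\Xd\cap\Ball_r$ and $E(t)\doteq\vol\{x\in C:f(x)>t\}$.
On $C$ we have $f(x)+f(-x)\le0$.
For $\alpha,\beta\ge0$, the conditions $f(x)>\alpha$ and $f(-x)>\beta$ are therefore incompatible on $C$, and
\[
F_C(\alpha,\beta)=\vol(C)-E(\alpha)-E(\beta).
\]
By \eqref{eq:BM}, $E$ is midpoint convex on $[0,\infty)$. It is also continuous there, hence convex.
So $\vol(Z_t\cap\Ball_r)=E(t)-E(t+2\eps)$ is nonincreasing.

\emph{Step 2: the level may vary with the radius.}
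Let $U_t$ stand for either $Y_t$ or $Z_t$, and let $\phi:[0,r]\to[0,\infty)$ be continuous and nondecreasing. We claim that
\begin{equation}
\vol(U_{\phi(r)}\cap\Ball_r)\le\vol\{x\in\Ball_r:\ x\in U_{\phi(\norm{x})}\}.
\label{eq:slide}
\end{equation}
Write $G(s,t)\doteq\vol(U_t\cap\Ball_s)$, and let $r_j\doteq jr/N$ for an integer $N$.
By telescoping and Step~1,
\[
G(r,\phi(r))\le\sum_{j=1}^N\big[G(r_j,\phi(r_j))-G(r_{j-1},\phi(r_j))\big]=\vol(\mathcal U_N),
\]
where $\mathcal U_N\doteq\bigcup_j\big(U_{\phi(r_j)}\cap(\Ball_{r_j}\setminus\Ball_{r_{j-1}})\big)$.
The set $\{(x,t):x\in U_t\}$ is closed, so a point $x$ that lies in infinitely many $\mathcal U_N$ lies in $U_{\phi(\norm{x})}$.
The reverse Fatou lemma on $\Ball_r$ now gives \eqref{eq:slide}.
In particular, $U=Y$ and $\phi(s)=s^2$ give
\begin{equation}
\vol(Y_T\cap\Ball_{\sqrt T})\le\vol(\Xt\cap\Ball_{\sqrt T}),
\qquad T\ge0 .
\label{eq:slice}
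\end{equation}

\emph{Step 3: proof of \eqref{eq:layer} for $T\le1$.}
Let $F\doteq F_{\Ball_{\sqrt T}}$.
The sets $Y_T$ and $Z_T$ both lie in $\{f\le T+2\eps,\ g\ge T\}$, and they overlap only within $\{f=T\}$. Thus
\[
\vol(Z_T\cap\Ball_{\sqrt T})\le F(T+2\eps,-T)-F(T,-T).
\]
Let $\alpha\doteq(1+\eps)T+\eps$ and $\beta\doteq-(1+\eps)T+\eps$.
Then $\alpha+\beta=2\eps$, and $-T\le\alpha\le T+2\eps$ because $0\le T\le1$.
By \eqref{eq:BM}, $F(T+2\eps,-T)\le F(\alpha,\beta)$.
Convexity and $f(0)=-1$ give
\[
f\Big(\frac{\pm x}{1+\eps}\Big)\le\frac{f(\pm x)-\eps}{1+\eps},
\]
so $F(\alpha,\beta)\le(1+\eps)^nF(T,-T)$.
Finally $F(T,-T)\le\vol(\Xt)$ by \eqref{eq:slice}, and \eqref{eq:layer} follows.

\emph{Step 4: proof of \eqref{eq:layer} for $T>1$.}
Let $q(x)\doteq\max\{1,\norm{x}^2\}$ and $\widetilde\X\doteq\{f\le q\le g\}$.
This set agrees with $\Xt$ outside $\Ball_1$ and with $Y_1$ inside $\Ball_1$.
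By \eqref{eq:slice}, $\vol(\widetilde\X)\le\vol(\Xt)$.
We pack scaled and bent versions of the layer into $\widetilde\X$.

For $\lambda=(1+\eps)^{-j}$, $j=1,2,\dots$, define
\[
\phi_\lambda(s)\doteq1+\frac{\max\{1,\lambda^2s^2\}-1}{\lambda},
\qquad
\mathcal V_\lambda\doteq\{u:\ u\in Z_{\phi_\lambda(\norm{u})}\}.
\]
Since $\lambda<1<T$, we have $\phi_\lambda(\sqrt T)=\max\{1,\,1+\lambda T-1/\lambda\}\le T$.
Steps~1 and~2 therefore give
\begin{equation}
\vol(\mathcal V_\lambda)\ge\vol(Z_T\cap\Ball_{\sqrt T}).
\label{eq:copy}
\end{equation}
To locate the sets $\lambda\mathcal V_\lambda$, consider
\[
\Lambda(x)\doteq\max_i\frac{2a_i\tran x+1-q(x)}{1+\delta_i},
\]
and note that $\Lambda(x)\le1$ if and only if $f(x)\le q(x)$.
Let $u\in\mathcal V_\lambda$, $t\doteq\phi_\lambda(\norm{u})$, and $x\doteq\lambda u$.
Then $q(x)=\lambda t+1-\lambda$, and so
\[
\Lambda(x)=\lambda\Big(1+\max_i\frac{2a_i\tran u-\delta_i-t}{1+\delta_i}\Big).
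\]
The largest numerator is $f(u)-t\in[0,2\eps]$, and every denominator is at least $2$. Hence
\[
\lambda\le\Lambda(x)\le(1+\eps)\lambda\le1 .
\]
Also $g(u)\ge f(u)\ge t$, so concavity gives $g(x)\ge\lambda g(u)+1-\lambda\ge q(x)$.
We have shown that
\[
\lambda\mathcal V_\lambda\subseteq\widetilde\X\cap\{\lambda\le\Lambda\le(1+\eps)\lambda\}.
\]
Each set $\{\Lambda=c\}$ with $c>0$ lies in finitely many hyperplanes and spheres.
The sets $\lambda\mathcal V_\lambda$ are thus disjoint up to volume zero, and \eqref{eq:copy} yields
\[
\vol(\Xt)\ge\vol(\widetilde\X)\ge\sum_{j\ge1}(1+\eps)^{-jn}\vol(Z_T\cap\Ball_{\sqrt T})
=\frac{\vol(Z_T\cap\Ball_{\sqrt T})}{(1+\eps)^n-1}.
\]

\emph{Step 5: integration.}
A point $x\in\mathcal R$ lies in $Z_T\cap\Ball_{\sqrt T}$ exactly when $\max\{f(x)-2\eps,\norm{x}^2\}\le T\le f(x)$.
By \eqref{eq:kappafg}, this interval is contained in $[0,\bar\kappa]$.
Integrating \eqref{eq:layer} over $[0,\bar\kappa]$ and dividing by $2\eps$ gives
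\[
\int_{\mathcal R}\min\Big\{1,\frac{f(x)-\norm{x}^2}{2\eps}\Big\}\,dx
\le\bar\kappa\,\frac{(1+\eps)^n-1}{2\eps}\,\vol(\Xt).
\]
As $\eps\downarrow0$, monotone convergence gives $\vol(\mathcal R)\le\frac{n\bar\kappa}{2}\vol(\Xt)$.
\end{proof}

\subsection{Optimality of the constants}

\begin{proposition}
\label{prop:sharp}
Consider data centered at $x^\circ$ with widths $\sigma w$, and let $\sigma\downarrow0$.
\begin{enumerate}
\item For all $A$, $w$, $x^\circ$, there is a direction $v$ such that $\widthop_v(\X)/\widthop_v(\Xt)\to1+\kappa/2$.
\item For all $A$, $w$, $x^\circ$, the ratio $\vol(\X)/\vol(\Xt)$ has a limit, which is at least $\frac12+\frac{1+\kappa}{2n}$.
\item For every $n$ and every $\gamma\ge1$, there is a configuration with $\kappa=\bar\kappa=\gamma$ for which this limit is $1+n\gamma/2$.
For $\gamma=1$, it has equal widths and $x^\circ\in P$.
\end{enumerate}
\end{proposition}

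\begin{proof}
Let $f$ and $g$ correspond to the widths $w$, and set
\[
D\doteq\{f\le g\},
\qquad
D_+\doteq D\cap\{g\ge0\},
\qquad
D_0\doteq\{x:\abs{2a_i\tran x}\le\delta_i\ \forall i\}.
\]
We have $\sigma^{-1}\X=D\cap\{g\ge\sigma\norm{x}^2\}$ and $\sigma^{-1}\Xt=\{f\le\sigma\norm{x}^2\le g\}$.
Since $D$ is bounded and $f(0)<0<g(0)$,
\[
(1-O(\sigma))D_+\subseteq\sigma^{-1}\X\subseteq D_+,
\qquad
(1-O(\sigma))D_0\subseteq\sigma^{-1}\Xt\subseteq(1+O(\sigma))D_0 .
\]
The ratios therefore converge to those between $D_+$ and $D_0$.
Also $D_+\cup(-D_+)=D$ and $D_+\cap(-D_+)=D_0$, so the limit of the volume ratio is $\frac12+\frac12\vol(D)/\vol(D_0)$.

By \eqref{eq:kappafg}, there are $i$ and $x\in D$ with $2a_i\tran x=(1+\kappa)\delta_i$.
Then $g(x)\ge f(x)\ge0$, so $x\in D_+$.
For $v=a_i/\norm{a_i}$ this gives $h_{D_+}(v)\ge(1+\kappa)h_{D_0}(v)$, while $h_{D_+}(-v)\ge h_{D_0}(-v)=h_{D_0}(v)$.
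Together with Proposition~\ref{prop:width}, this proves 1).

For the same $v$, let $\Sigma$ be the $(n-1)$-dimensional volume of $D\cap v^\perp$.
By symmetry and the Brunn--Minkowski inequality, no parallel section of $D$ is larger, so $\vol(D_0)\le2h_{D_0}(v)\Sigma$.
The double cone over the central section gives $\vol(D)\ge\frac2nh_D(v)\Sigma$.
Hence $\vol(D)/\vol(D_0)\ge(1+\kappa)/n$, which proves 2).

For 3), place an anchor with half-width $\gamma$ at $x^\circ=0$, and anchors with half-width $1$ at $e_1/2,\dots,e_n/2$.
Then $D_0=[-1,1]^n$ and $D=D_0+[-\gamma,\gamma]\one$.
Thus $\kappa=\bar\kappa=\gamma$ and $\vol(D)=(1+n\gamma)\vol(D_0)$.
\end{proof}

\begin{corollary}
\label{cor:hull}
Let the interval widths be equal, and let $h$ be the support function of $P-x^\circ$. Then
\begin{equation}
\kappa=\bar\kappa=\max_{\norm{u}=1}\frac{h(u)-h(-u)}{h(u)+h(-u)} .
\label{eq:mink}
\end{equation}
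In particular, $\kappa\le1$ if and only if $x^\circ\in P$.
For data centered at a point of $P$, and for every $v$,
\begin{equation}
\widthop_v(\X)\le\frac32\,\widthop_v(\Xt),
\qquad
\vol(\X)\le\frac{n+2}{2}\,\vol(\Xt).
\label{eq:hull}
\end{equation}
Neither constant can be lowered, in any dimension.
\end{corollary}

\begin{proof}
The description of $\K$ in the proof of Corollary~\ref{cor:chord} gives $W(v)=w_0\max_{\norm{u}=1}u\tran v/\widthop_u(P)$.
Substituting this in \eqref{eq:kappa} gives \eqref{eq:mink}.
The right side of \eqref{eq:mink} is at most one exactly when $h\ge0$, that is, when $x^\circ\in P$.
The remaining claims follow from Propositions~\ref{prop:width}--\ref{prop:sharp}.
\end{proof}

The right side of \eqref{eq:mink} is known in approximation theory as the generalized Minkowski functional of $P$ at $x^\circ$ \cite{Revesz2004}.
It vanishes exactly when $P$ is symmetric about $x^\circ$.

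\begin{remark}[The margin is necessary]
The factors $\theta$ and $\theta^n$ have the right order as $\eta\uparrow1$.
Let $x^\circ=0$ be interior to $P$, and take $\xi_i^\pm=\omega_i+\sigma(\eta\pm1)$ with $\sigma\downarrow0$.
Compared with $\eta=0$, the set $\Xd$ is unchanged and $\Hset$ is larger, so $\sigma^{-1}\X\supseteq(1-O(\sigma))D_+$.
On the other hand, $\sigma^{-1}\Xt$ lies in $1-\eta+O(\sigma)$ times the bounded polytope $\{x:2a_i\tran x\le1\ \forall i\}$.
The width and volume ratios thus grow at least like $(1-\eta)^{-1}$ and $(1-\eta)^{-n}$.
In particular, no finite ratio bound holds uniformly over all consistent data.
\end{remark}

\section{Consequences for anchor selection}
Suppose that $k\ge n+1$ anchors are to be chosen from a pool in which all interval widths are equal.
The rules of \cite{CalafioreGeo} maximize $\lambda_{\min}(S_{\mathcal I})$ (the E-score) or $\det S_{\mathcal I}$ (the D-score) over the affinely spanning $k$-subsets $\mathcal I$, where $S_{\mathcal I}$ is the scatter matrix of the subset.

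Section~III supplies exact counterparts of both scores.
By Corollary~\ref{cor:chord}, a subset minimizes the worst-case diameter if and only if its convex hull has the largest minimum width.
By Proposition~\ref{prop:det}, it minimizes the worst-case volume $V(\mathcal I)$ of $\X$ if and only if its polytope $\K$ has the least volume.
Both criteria depend on the subset only through its convex hull.
The D-score rule, which is assessed by simulation in \cite{CalafioreGeo}, also acquires a guarantee.

\begin{corollary}
\label{cor:select}
For equal interval widths, let $\mathcal I_D$ maximize $\det S_{\mathcal I}$ over the $k$-subsets of an affinely spanning pool. Then, for every affinely spanning $k$-subset $\mathcal I$,
\[
V(\mathcal I_D)\le\Big(\frac{k}{n+1}\Big)^{(n+1)/2}V(\mathcal I).
\]
\end{corollary}

\begin{proof}
The subset $\mathcal I_D$ minimizes $\Bv$. Apply the upper bound in \eqref{eq:det} to $\mathcal I_D$ and the lower bound to $\mathcal I$.
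\end{proof}

The D-score is thus exactly optimal for worst-case volume when $k=n+1$.
For four anchors in the plane it is within a factor $1.54$ of optimal, for every pool.

\section{A worked example}
We evaluate the formulas on the geometry sweep of \cite[Section~V-B]{CalafioreGeo}.
The anchors are $(-1,0)$, $(1,0)$, $(0,h)$, the data are centered at $x^\circ=(0.15,0.35)$, and $w_0=0.1$.
For a triangle, \eqref{eq:W} has a single feasible point.
Hence $W=B_d$, and $\kappa=\max_i\norm{e_i-p}_1-1$, where $p$ is the vector of barycentric coordinates of $x^\circ$.
The point $x^\circ$ lies in the triangle exactly when $h\ge7/17$.
Table~\ref{tab:sweep} lists the resulting values.

\begin{table}[h]
\centering
\caption{Closed-form certificates for the three-anchor sweep (rounded).}
\label{tab:sweep}
\begin{tabular}{@{}cccccc@{}}
\toprule
$h$ & Area bound $\Bv$ of \cite{CalafioreGeo} & Exact worst-case area $V$ & $\kappa$ & Width factor $1+\kappa/2$ & Area factor $1+\kappa$\\
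\midrule
$1.2$  & $5.41\times10^{-3}$ & $3.13\times10^{-3}$ & $0.442$ & $1.221$ & $1.442$\\
$7/17$ & $1.58\times10^{-2}$ & $9.11\times10^{-3}$ & $1$     & $1.5$   & $2$\\
$0.08$ & $8.12\times10^{-2}$ & $4.69\times10^{-2}$ & $7.75$  & $4.875$ & $8.75$\\
\bottomrule
\end{tabular}
\end{table}

At $h=1.2$, the vertical width of $\X$ reported in \cite{CalafioreGeo} is $7.27\times10^{-2}$.
Proposition~\ref{prop:width} then certifies that the vertical width of $\Xt$ is at least $5.9\times10^{-2}$, without any nonconvex computation.
If the target is instead placed at $(0.15,h/4)$, so that it stays inside the flattening triangle, then $\kappa=1/2$ for every $h$.
In that case $\Xt$ fills at least two thirds of $\X$, even as $\lambda_{\min}(S(A))\to0$.

\section{Design perspective}
The size of the uncertainty and the quality of the convex relaxation depend on different features of the geometry.
With equal interval widths, the worst-case size is set by how thin the convex hull of the anchors is.
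By Proposition~\ref{prop:exact}, no treatment of the nonconvex constraints can reduce the worst-case width, diameter, or estimation error.

The quality of the relaxation is controlled instead by the affine position of the target relative to that hull, and by the residual level.
Nearly collinear anchors can make $\X$ very conservative because a nearby target may then lie many hull widths away, which makes \eqref{eq:mink} large.
After the measurements arrive, any estimate that satisfies them strictly provides values of $\eta$, $\kappa$, and $\bar\kappa$.
Propositions~\ref{prop:width} and~\ref{prop:volume} then bound what an exact nonconvex method could still gain.

\section{Conclusions}
For fixed interval widths, we replaced the directional bound of \cite{CalafioreGeo} by the exact worst-case width, and we found the optimal constant in the determinant bound for equal widths.
We also bounded the conservativeness of the localization set of \cite{CalafioreSIAM} for all strictly feasible data.
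For equal-width intervals centered at a point in the convex hull of the anchors, the sharp factors are $3/2$ in width and $1+n/2$ in volume.

Two questions on unequal widths remain open: whether the factor $1.4$ in Proposition~\ref{prop:det} can be removed, and whether $\bar\kappa$ can be replaced by $\kappa$ in \eqref{eq:volume}.
We have also not determined the best volume constant for $0<\bar\kappa<1$.

\end{document}
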